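# The Arity of Batch Gaussian Process Information Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many inputs of a batch must meet in one payoff function if the Gaussian process information gain is to be written as a *distributed constraint optimization problem* (DCOP). For batch size $q$ and noise standard deviation $\sigma_n\le1$, the Markov approximation behind distributed batch GP-UCB needs arity $\Omega(q)$ to keep its error bounded, and Chebyshev expansion of the log-determinant needs about $\min\{q,\sqrt q/\sigma_n\}$. We prove that, up to logarithmic factors, the optimal arity is $\min\{q,\sqrt{q/\sigma_n}\}$, and that it is $\sqrt{q\min\{r,1/\sigma_n\}}$ for kernels of rank $r\le q$. The transition is abrupt. Slightly above this arity, explicit payoff functions have polynomially small error on every batch. Below it, there are kernels on which all payoff functions have error $\Omega(q)$ (respectively, $\Omega(r)$), which is within a logarithmic factor of ignoring the batch altogether. The upper bound combines randomized Kaczmarz iteration with approximate inclusion–exclusion for noncommuting matrices. We also determine the trade-off between the arity and the number of payoff functions.

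## 1. Introduction

Batch *Bayesian optimization* (BO) evaluates a costly objective at $q$ inputs in parallel. When the objective is modeled by a *Gaussian process* (GP), the exploratory value of a batch is naturally measured by its information gain, a log-determinant that couples all $q$ inputs. Daxberger & Low (2017) proposed to assign the inputs to cooperating agents and to replace this log-determinant by a sum of payoff functions, each involving only a few inputs. The result is a DCOP. A message-passing solver for it takes time exponential in the *arity*, that is, the largest number of inputs in one payoff function.

Existing decompositions of this kind fall into two families. Conditional approximations (Vecchia, 1988), which include the Markov approximation of Daxberger & Low (2017), condition each output on a few others. Spectral approximations (Han et al., 2015; Sao, 2026) work with traces of powers of the covariance matrix, and the trace of a $k$-th power has arity $k$. For kernels of rank $r$, one can also convert the quantum algorithm of Apers & Gribling (2023) by the polynomial method (Beals et al., 2001); used as a black box, it gives error $\epsilon$ at arity $\tilde O(r^{3/2}\sqrt q/\epsilon)$. Recent theory of batch BO has concentrated on regret (e.g., Takeno & Iwazaki, 2026). We are not aware of work on the question that the DCOP formulation raises first: *over all possible payoff functions, what arity does the information gain require?*

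To answer it, we treat arity as a form of approximate degree (Nisan & Szegedy, 1994). The closest results concern lists of $q$ symbols: surjectivity has approximate degree $\tilde\Theta(q^{3/4})$ (Sherstov, 2018; Bun et al., 2018), and testing the number of distinct symbols needs degree $\tilde\Omega(\sqrt q)$ (Bun et al., 2018). Symbols correspond to inputs whose outputs are either identical or independent. The difficulty in our setting comes from partial correlations, which make the relevant operators noncommuting and bring the noise level into the answer.

This paper gives upper and lower bounds on the arity that match, up to logarithmic factors, simultaneously in the batch size, the noise level, and the rank of the kernel (Section 3). Our construction improves the dependence of Chebyshev expansion on the noise level quadratically, and our lower bound applies to arbitrary payoff functions. We then compare the result with the existing decompositions and discuss its limits (Section 4).

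## 2. Problem Statement, Background, and Notations

Fix one iteration of batch BO on a finite domain $\mathcal D$. By the *kernel* we mean the current (prior or posterior) GP covariance on $\mathcal D$, with all variances at most $1$. Observations carry independent Gaussian noise of variance $\sigma_n^2\le1$, and $s\triangleq\sigma_n^{-2}$. A batch is a tuple $X=(x_1,\dots,x_q)\in\mathcal D^q$ with $q\ge2$. Inputs may repeat; if distinct inputs are required, our lower bounds apply after giving each slot its own copy of $\mathcal D$. We write $[q]\triangleq\{1,\dots,q\}$. Logarithms are natural, and a tilde hides powers of $\log q$.

**Information Gain.** Let $\Sigma$ be the $q\times q$ covariance matrix of the latent outputs at $X$, and let $\Sigma_{SS}$ be its principal submatrix on $S\subseteq[q]$. Define
$$\mathbb I(X)\triangleq\tfrac12\log\det(I+s\Sigma),\qquad \gamma\triangleq\max_{X\in\mathcal D^q}\mathbb I(X).$$
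A kernel of rank $r$ has $\gamma\le\frac r2\log(1+sq)$.

**Surrogates.** A *surrogate of arity $\omega$* is a DCOP objective
$$\tilde{\mathbb I}(X)=\sum_{j=1}^N w_j(X_{S_j}),\qquad S_j\subseteq[q],\quad |S_j|\le\omega .$$
Its *error* is $\max_X|\tilde{\mathbb I}(X)-\mathbb I(X)|$. The scopes $S_j$ and the real-valued payoffs $w_j$ may depend on the whole kernel in any way. Non-negativity of the payoffs is no restriction for optimization, since it can be restored by adding constants. A surrogate is *local* if each $w_j$ is a function of $\Sigma_{S_jS_j}$ alone, given $q,s,\gamma$ and the target error. Our constructions are local, but our lower bounds do not assume this.

**Markov Approximation.** Daxberger & Low (2017) split the batch into blocks of $m$ inputs and condition each block on the next $B$ blocks. This is a local surrogate of arity $(B+1)m$. Their Proposition 4 identifies $\tilde{\mathbb I}(X)-\mathbb I(X)$ with a Kullback–Leibler distance, so our notion of error is the worst case of theirs.

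## 3. A Sharp Arity Threshold

Approximating $\log(1+s\lambda)$ on the spectral range $[0,q]$ takes a polynomial of degree about $\sqrt q\cdot\sqrt s$. The first factor is the cost of compressing $[0,q]$ into $[0,1]$, and the second is the cost of resolving eigenvalues of size $1/s$. We will perform the compression by a product of projections and show that a polynomial of degree $m$ in this product costs only about $\sqrt{qm}$.

**Approximate Inclusion–Exclusion.** For matrices $A_1,\dots,A_n$ and $J\subseteq[n]$, let $A_J$ be the product of the $A_j$ with $j\in J$, in increasing order. For a polynomial $g$ in the entries of a matrix, let $\|g\|_1$ be the sum of the absolute values of its coefficients.

**Proposition 1.** *For every $n\ge1$ and $\delta\in(0,\frac12]$, there are $k=O(\sqrt{n\log(1/\delta)})$ and reals $c_0,\dots,c_k$ such that, for all symmetric $0\preceq A_1,\dots,A_n\preceq I$ and every polynomial $g$ of any degree,*
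$$\Big|g(A_{[n]})-\sum_{|J|\le k}c_{|J|}\,g(A_J)\Big|\le\delta\|g\|_1 .$$

The scalar case is approximate inclusion–exclusion (Linial & Nisan, 1990; Kahn et al., 1996; Buhrman et al., 1999). The proof in Appendix A extends it to matrices by a Cauchy estimate, and then to polynomials by taking tensor powers.

**Kaczmarz Representation.** Choose $v_1,\dots,v_q\in\mathbb R^q$ with Gram matrix $\Sigma$, and let $a_i\triangleq(v_i,e_i)\in\mathbb R^q\oplus\mathbb R^q$, where $e_i$ is the $i$-th standard basis vector. Let $P_i$ be the orthogonal projection onto $a_i^\perp$, and let $E$ be the orthogonal projection onto the first summand. For a word $\mathbf i=(i_1,\dots,i_n)\in[q]^n$, put
$$W_{\mathbf i}\triangleq P_{i_1}\cdots P_{i_n},\qquad C_{\mathbf i}\triangleq E(I-W_{\mathbf i}W_{\mathbf i}^\top)E .$$

**Proposition 2.** *For every word, $0\preceq C_{\mathbf i}\preceq I$, and the nonzero eigenvalues of $C_{\mathbf i}$ depend on $\Sigma$ only through $\Sigma_{SS}$ with $S=\{i_1,\dots,i_n\}$. For a uniformly random word of length $n$,*
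$$0\le 2\,\mathbb I(X)-\log\det(I+\Sigma)-\mathbb E\log\det\big(I+(s-1)C_{\mathbf i}\big)\le sq\,e^{-n/(2q)} .$$

Appendix B derives this from the usual analysis of randomized Kaczmarz iteration (Strohmer & Vershynin, 2009). The convergence rate does not depend on the noise level. Moreover, even an unlucky word keeps the spectrum of $C_{\mathbf i}$ inside $[0,1]$, so a polynomial approximation of the logarithm is valid for all words.

**Upper Bound.** These two propositions yield our first main result:

**Theorem 1.** *For every kernel and $\epsilon\in(0,\frac12]$, there is a local surrogate with error at most $\epsilon$ and arity*
$$O\Big(\min\Big\{\sqrt{q/\sigma_n}\,\log^{3/2}\frac{q}{\sigma_n\epsilon},\ \ \sqrt{q\big(\gamma+\log(1/\epsilon)\big)}\Big\}\Big).$$
*The implied constant is absolute.*

The proof is in Appendix C. Its overall plan is that of Sherstov (2018) for surjectivity: expand the target into simple terms of moderate total weight, and approximate each term very accurately. Products of projections take the place of his conjunctions.

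*Remark 1.* For the squared exponential kernel on $[0,1]^d$, $\gamma=O(\log^{d+1}(sq))$. This follows from Srinivas et al. (2010) by repeating each input $\lceil s\rceil$ times at unit noise. The second bound therefore gives arity $\tilde O(\sqrt q)$ even at polynomially small noise.

**Lower Bound.** The source of hardness is a pair of random batches of size about $1/\sigma_n$. They differ greatly in information gain, yet a constant fraction of their inputs cannot tell them apart:

**Proposition 3.** *There are absolute constants $c_0\in(0,1)$ and $C_1\ge1$ with the following property. Let $L$ be a positive multiple of $4$ with $C_1L^2\le s$. There are a finite set $\mathcal V\subset\mathbb R^L\setminus\{0\}$, with $s\|v\|^2\le C_1L^2$ for all $v\in\mathcal V$, and distributions $\pi_0,\pi_1$ on $\mathcal V^L$ such that*

*(a) their marginals on any set of at most $c_0L$ slots are within $10^{-L}$ in $\ell_1$ distance;*

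*(b) under the linear kernel, $\mathbb E_{\pi_1}\mathbb I-\mathbb E_{\pi_0}\mathbb I\ge L/3$.*

The construction (Appendix E) hides weak noise behind a strong signal of low rank and matches the moments of the noise variance. Placing many copies of such a pair among $q$ slots multiplies the required arity by $\sqrt{q/L}$, while the gaps in information gain add up. This gives our second main result, proved in Appendix F:

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all $1\le r\le q$ and $\sigma_n\le1$, there is a finite subset $\mathcal D$ of the unit ball of $\mathbb R^r$ such that, under the linear kernel, every surrogate of arity*
$$1\le\omega\le c\sqrt{q\min\{r,1/\sigma_n\}}$$
*has error at least $cr$.*

Since arity $q$ is always exact and rank $r$ implies $\gamma\le\frac r2\log(1+sq)$, the two theorems meet:

**Corollary 1.** *Let $r\le q$, $\sigma_n\ge q^{-O(1)}$, and $q^{-O(1)}\le\epsilon<cr$. The least positive arity at which every kernel of rank at most $r$ has a surrogate with error at most $\epsilon$ is*
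$$\tilde\Theta\Big(\sqrt{q\min\{r,1/\sigma_n\}}\Big).$$
*For kernels of unrestricted rank, the same holds with $r=q$.*

*Remark 2.* In this range, the zero surrogate already has error $O(r\log q)$. So the optimal worst-case error stays within a logarithmic factor of the trivial one until the threshold is reached. It becomes polynomially small within a polylogarithmic factor beyond the threshold.

**Number of Payoff Functions.** Our surrogates use many more payoff functions than the Markov approximation. The next result, proved in Appendix G, shows that this is necessary on every nondegenerate kernel:

**Theorem 3.** *Fix $\sigma_n$ and any kernel of rank at least $2$. There is $c'>0$ such that, for all large $q$, every surrogate with $N$ payoff functions, arity $\omega\ge1$, and error below $c'$ satisfies*
$$\omega\cdot\min\{\omega,\log(2N)\}\ge c'q .$$

Merging payoffs with equal scopes leaves at most $(q+1)^\omega$ of them. Hence Theorems 1 and 3 give:

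**Corollary 2.** *For a fixed domain, kernel of rank at least $2$, noise level, and sufficiently small error, the least total size $\sum_j|\mathcal D|^{|S_j|}$ of the payoff tables is $\exp(\tilde\Theta(\sqrt q))$.*

*Remark 3.* The whole trade-off in Theorem 3 is attained up to logarithmic factors. Let $\Gamma\triangleq\gamma+\log(1/\epsilon)$, which is $O(\log q)$ in the setting of Corollary 2. For every integer $b\in[\Gamma,q]$, Appendix C gives error $\epsilon$ with $\omega=O(q\sqrt{\Gamma/b})$ and $\log N=O(\sqrt{b\Gamma}\log q)$.

## 4. Comparison and Discussion

Consider first the Markov approximation with arity $\omega=(B+1)m$. Take $q$ copies of one input of variance $a/s>0$, and let $y\triangleq a(q-\omega)/(1+a\omega)$. Then
$$2\tilde{\mathbb I}=\log(1+a\omega)+\frac{q-\omega}{m}\log\frac{1+a\omega}{1+a(\omega-m)}\ge\log(1+a\omega)+y,$$
whereas $2\mathbb I=\log(1+a\omega)+\log(1+y)$. For fixed $a$, bounded error therefore forces $\omega=\Omega(q)$.

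Consider next a polynomial in the entries of $\Sigma$ that has error at most $1/10$ for all kernels. On $\Sigma=\frac{j}{sq}\mathbf 1\mathbf 1^\top$, it approximates $\frac12\log(1+j)$ for $0\le j\le sq$. Summing against the coefficients of $u$ in Lemma 1 (Appendix D), with $M$ a large constant, shows that its degree is $\Omega(\sqrt{sq})$. So no better choice of polynomial improves the order of Chebyshev expansion. Table 1 summarizes the comparison.

*Table 1. Arity needed for small constant error on the worst kernel, omitting logarithmic factors.*

| Surrogate | $\sigma_n=1$ | $\sigma_n=q^{-1/2}$ | $\sigma_n=q^{-1}$ |
|---|---|---|---|
| Markov approximation | $q$ | $q$ | $q$ |
| Chebyshev expansion | $q^{1/2}$ | $q$ | $q$ |
| Optimal (Theorems 1 and 2) | $q^{1/2}$ | $q^{3/4}$ | $q$ |

Our results concern the representation of the information gain. In the setting of Corollary 2, they reduce the cost of one max-sum iteration (Farinelli et al., 2008) on an accurate surrogate from $\exp(\Omega(q))$ to $\exp(\tilde O(\sqrt q))$. They do not guarantee that max-sum finds an optimal batch, because the factor graph is dense, and we do not propose the construction as a practical algorithm. The practical message is a limitation: an accurate DCOP with polynomially many payoff functions has arity $\Omega(q/\log q)$. Among such DCOPs, the Markov approximation cannot be improved by more than a logarithmic factor in arity.

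## 5. Conclusion

This paper shows that writing the batch information gain as a DCOP requires arity $\tilde\Theta(\sqrt{q\min\{r,1/\sigma_n\}})$, with nearly trivial worst-case error below this threshold and negligible error above it. It also determines, up to logarithmic factors, how the arity trades off against the logarithm of the number of payoff functions. The exact logarithmic factors remain open, as does the optimal arity at exponentially small error.

## A. Proof of Proposition 1

For $\delta'\le1/3$, the OR of $n$ bits is approximated pointwise within $\delta'$ by a polynomial of degree $O(\sqrt{n\log(1/\delta')})$ (Buhrman et al., 1999; Sherstov, 2018, Theorem 1.4). Symmetrizing and normalizing gives a univariate $Q_0$ of degree $O(\sqrt{n\log(1/\delta)})$ with $Q_0(0)=1$ and $|Q_0(m)|\le\delta/2$ for $m\in[n]$.

Let $T_b$ be the Chebyshev polynomial of degree $b=\lceil\sqrt n\rceil$. The polynomial
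$$Q_1(m)\triangleq\frac{n\,(1-T_b(1-2m/n))}{2b^2m}$$
has $Q_1(0)=1$ and $|Q_1(m)|\le1/m$ on $[n]$. So $Q\triangleq Q_0Q_1^2$ has degree $k=O(\sqrt{n\log(1/\delta)})$ and satisfies $Q(0)=1$ and $\sum_{m=1}^n|Q(m)|\le\delta$.

Define the ordered product
$$\Phi(z)\triangleq\prod_{j=1}^n\big(A_j+z(I-A_j)\big)=\sum_{m=0}^n\Phi_mz^m .$$
For $|z|\le1$, each factor is normal with eigenvalues in the unit disk. Hence $\|\Phi(z)\|\le1$, and Cauchy's estimate gives $\|\Phi_m\|\le1$. Since $\Phi_0=A_{[n]}$,
$$\Big\|A_{[n]}-\sum_mQ(m)\Phi_m\Big\|\le\delta .$$

Expand $Q(m)$ in the basis $\binom mi$ with $i\le k$. The matrix $\sum_m\binom mi\Phi_m$ is the coefficient of $y^i$ in
$$\Phi(1+y)=\sum_{J\subseteq[n]}(-y)^{|J|}(1+y)^{n-|J|}A_J .$$
Therefore $\sum_mQ(m)\Phi_m=\sum_{|J|\le k}c_{|J|}A_J$, with coefficients that do not depend on the matrices or their size.

Finally, a monomial of degree $p$ in the entries of $A_J$ is a fixed entry of $(A_J)^{\otimes p}$. This matrix is the ordered product of the $A_j^{\otimes p}$ over $j\in J$, and $0\preceq A_j^{\otimes p}\preceq I$. So every monomial is approximated within $\delta$ using the same coefficients. Summing over the monomials of $g$ proves the claim. ∎

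## B. Proof of Proposition 2

Write $W=W_{\mathbf i}$. Since $W$ is a contraction, $0\preceq C_{\mathbf i}\preceq I$. The span of $\{(v_i,0),(0,e_i):i\in S\}$ is invariant under $E$ and under each $P_i$ with $i\in S$, and $C_{\mathbf i}$ vanishes on its orthogonal complement. These spanning vectors are determined up to isometry by $\Sigma_{SS}$. This proves the first assertion.

Let $V$ and $A$ have columns $v_i$ and $a_i$, respectively, and let $\Pi$ be the orthogonal projection onto the range of $A$. As $A^\top A=I+\Sigma$, the matrix $C\triangleq E\Pi E$ equals $V(I+\Sigma)^{-1}V^\top\oplus0$. Its nonzero eigenvalues are $\lambda/(1+\lambda)$ for the nonzero eigenvalues $\lambda$ of $\Sigma$. Hence
$$2\,\mathbb I(X)=\log\det(I+\Sigma)+\log\det(I+(s-1)C).$$

Each $P_i$ commutes with $\Pi$ and is the identity on $\ker\Pi$. So $C-C_{\mathbf i}=E\Pi WW^\top\Pi E\succeq0$. The function $\log(1+(s-1)y)$ is nondecreasing and $s$-Lipschitz on $[0,1]$. By Weyl's monotonicity theorem,
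$$0\le\log\det(I+(s-1)C)-\log\det(I+(s-1)C_{\mathbf i})\le s\operatorname{tr}(\Pi WW^\top).$$

Since $\|a_i\|^2\le2$ and $AA^\top\succeq\Pi$, a uniform index $i$ satisfies
$$\mathbb E[\Pi P_i]\preceq\Pi-\tfrac1{2q}AA^\top\preceq\big(1-\tfrac1{2q}\big)\Pi .$$
Averaging over the letters from last to first gives $\mathbb E\operatorname{tr}(\Pi WW^\top)\le q(1-\frac1{2q})^n$. ∎

## C. Proof of Theorem 1

**First bound.** For $a\ge0$, let $\rho\triangleq(\sqrt{1+a}-1)/(\sqrt{1+a}+1)$. For $y=\sin^2(\vartheta/2)$, we have $1+ay=|1-\rho e^{i\vartheta}|^2/(1-\rho)^2$. Hence, on $[0,1]$,
$$\log(1+ay)=2\sum_{j\ge1}\frac{\rho^j}{j}\big(1-T_j(1-2y)\big).$$
The sum $p_{a,m}$ of the first $m$ terms vanishes at $0$. Its error on $[0,1]$ is at most $4\rho^{m}/(1-\rho)\le4\sqrt{1+a}\,e^{-2m/\sqrt{1+a}}$.

Let $\ell\triangleq\log(sq/\epsilon)$. We approximate $2\mathbb I$ in four steps, each with error at most $\epsilon/2$.

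1. Apply Proposition 2 with $n=O(q\ell)$.

2. Replace $\log\det(I+\Sigma)$ by $\operatorname{tr}p_{q,m'}(\Sigma/q)$ with $m'=O(\sqrt q\,\ell)$. Expanding traces over closed walks shows that this is local of arity at most $m'$.

3. For every word, replace $\log\det(I+(s-1)C_{\mathbf i})$ by $g(W_{\mathbf i})$, where
$$g(W)\triangleq\operatorname{tr}p_{s-1,m}\big(E(I-WW^\top)E\big),\qquad m=O(\sqrt s\,\ell).$$

4. For every word, apply Proposition 1 to $g$ with $A_j=P_{i_j}$ and $\delta=\epsilon q^{-Km}/2$, where $K$ is a large absolute constant.

To justify step 4, note that each entry of the $2q\times2q$ matrix $I-2E(I-WW^\top)E$ is a polynomial in $W$ of coefficient norm at most $5q$. The coefficient norm of $T_j$ is at most $3^j$. So $\|g\|_1\le16q(30q^2)^m\le q^{Km}$.

Step 4 leaves a linear combination of terms $g(W_{\mathbf j})=\operatorname{tr}p_{s-1,m}(C_{\mathbf j})$ over subwords $\mathbf j$ of length
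$$O\big(\sqrt{n(m\log q+\ell)}\big)=O\big(\sqrt q\,s^{1/4}\ell^{3/2}\big).$$
Since $p_{s-1,m}(0)=0$, Proposition 2 shows that each term is a local payoff on the letters of $\mathbf j$. Averaging over words does not increase the arity.

**Second bound.** Let $\Gamma=\gamma+\log(1/\epsilon)$. We may assume $\Gamma\le q$, since arity $q$ is exact. Put $Z_S(t)\triangleq\det(I+ts\Sigma_{SS})$ and $Z\triangleq Z_{[q]}$. Then
$$2\,\mathbb I=\int_0^1\frac{Z'(t)}{Z(t)}\,dt,\qquad Z(t)=\sum_{S\subseteq[q]}t^{|S|}\det(s\Sigma_{SS}).$$
Let $Z_{\le m}$ retain the terms with $|S|\le m\triangleq\lceil\log_2(e^{4\gamma}/\epsilon)\rceil$. All terms are nonnegative, $Z\ge1$, and $Z(2)\le Z(1)^2\le e^{4\gamma}$. So replacing $Z'$ by $Z_{\le m}'$ changes the integral by at most
$$Z(1)-Z_{\le m}(1)\le2^{-m}Z(2)\le\epsilon .$$

For independent $f,f'\sim\mathcal N(0,\Sigma)$,
$$\frac1{Z_S(t)}=\mathbb E\prod_{i\in S}\exp\big(-ts(f_i^2+f_i'^2)/2\big).$$
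Apply Proposition 1 to these $q$ scalar factors with $\delta=\epsilon e^{-2\gamma}$, and take expectations. This approximates $1/Z(t)$ within $\delta$ by $\sum_{|S|\le k}c_{|S|}/Z_S(t)$, where $k=O(\sqrt{q\Gamma})$. The integral changes by at most a further $\delta Z(1)\le\epsilon$. Thus
$$\tilde{\mathbb I}\triangleq\frac12\sum_{|S|\le k}c_{|S|}\int_0^1\frac{Z_{\le m}'(t)}{Z_S(t)}\,dt$$
has error at most $\epsilon$ and is local of arity $k+m=O(\sqrt{q\Gamma})$. ∎

For Remark 3, first multiply the scalar factors together in $b$ groups of at most $\lceil q/b\rceil$ slots. Each scope then consists of $O(\sqrt{b\Gamma})$ groups and $O(\Gamma)$ further slots, which gives the stated $\omega$ and $N$.

## D. A Dual Polynomial

For integers $M\ge4$ and $d\ge1$, let $\theta\triangleq1/(2Md)$. For a polynomial $F=\sum_{\mathbf n}F_{\mathbf n}z^{\mathbf n}$ in any number of variables, define
$$\|F\|\triangleq\sum_{\mathbf n}|F_{\mathbf n}|\,(1+|\mathbf n|/M)\,e^{\theta|\mathbf n|},$$
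where $|\mathbf n|$ is the sum of the entries of $\mathbf n$. This norm is submultiplicative. Also, $F$ vanishes to order greater than $j$ at $z=\mathbf 1$ if and only if $\sum_{\mathbf n}F_{\mathbf n}p(\mathbf n)=0$ for all polynomials $p$ of degree at most $j$.

The following is a variant of the dual polynomial for OR of Špalek (2008), with the exponential decay exploited by Bun et al. (2018).

**Lemma 1.** *There is a polynomial $u(z)=z-1+h(z)$ of degree at most $2Md^2$ that vanishes to order greater than $d$ at $1$, with $h(0)=0$ and $\|h\|\le C_0/M$ for an absolute constant $C_0$. In particular, $\|u\|\le3$ if $M\ge2C_0$.*

*Proof.* Let $\mathcal Z\triangleq\{0,1,2M\}\cup\{Mj^2:j\in[d]\}$. For $n\in\mathcal Z$, take $u_n$ proportional to $\prod_{n'\in\mathcal Z\setminus\{n\}}(n-n')^{-1}$, normalized by $u_0=-1$. All other coefficients are zero. These divided-difference weights annihilate polynomials of degree at most $d+1$. Direct calculation gives
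$$u_1=\prod_{n\in\mathcal Z,\,n\ge M}(1-1/n)^{-1}=1+O(1/M),\qquad |u_{2M}|=\frac1{2M-1}\prod_{i=1}^d\frac{i^2}{|i^2-2|}=O(1/M).$$
Using $\prod_{0\le i\le d,\,i\ne j}|j^2-i^2|=(d+j)!\,(d-j)!/2$, we also get
$$|u_{Mj^2}|=\frac{4}{(Mj^2-1)|j^2-2|}\prod_{i=1}^j\Big(1-\frac j{d+i}\Big)=O\Big(\frac{e^{-j^2/(2d)}}{Mj^4}\Big).$$
The norm weights this coefficient by $(1+j^2)e^{j^2/(2d)}$. Summing over $j$ gives $\|h\|=O(1/M)$. The last claim follows from $\|z-1\|\le5/2$. ∎

## E. Proof of Proposition 3

**Construction.** For a small absolute $c_0$, there is an orthogonal projection $P$ on $\mathbb R^L$ of rank $L/4$ with
$$P_{SS}\succeq I/8\quad\text{whenever }|S|\le c_0L .$$
This is the usual restricted isometry argument. For a uniformly random $P$ and a fixed unit vector $x$, we have $\Pr[\|Px\|<0.45]\le e^{-c_2L}$ with an absolute $c_2>0$ (Dasgupta & Gupta, 2003). The unit vectors with at most $c_0L$ nonzero entries have a $0.05$-net of size at most $(41e/c_0)^{c_0L}$, which is less than $e^{c_2L}$ for small $c_0$. So some $P$ satisfies $\|Px\|\ge0.4$ for all such vectors.

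Apply Lemma 1 with $d=6L$ and $M=M_0\triangleq\max\{4,\lceil C_0\rceil\}$. Normalize the positive and negative parts of the coefficient sequence of $u$ to distributions $\rho_1$ and $\rho_0$. Their first $d$ moments agree, and $\rho_1(0)=0$. Since $\|h\|\le1$, we have $\rho_0(0)\ge1/2$, and $\rho_0$ has mean at most $M_0$.

Let $\lambda_*\triangleq1/(64M_0d^2)$ and $s_0\triangleq\Lambda/\lambda_*$, where $\Lambda\ge1$ is an absolute constant chosen below. Define $C_1$ by $s_0=C_1L^2$.

For $b\in\{0,1\}$, generate an $L\times L$ matrix $Y$ with independent columns $Y_a$ as follows. Draw $n_a\sim\rho_b$, put $\lambda_a=\lambda_*n_a\le1/32$, and draw $Y_a\sim\mathcal N(0,P+\lambda_aI)$. Let $y_l$ be the $l$-th row of $Y/\sqrt L$. The batch consists of
$$v_l\triangleq\sqrt{s_0/s}\ \frac{y_l}{\max\{1,\|y_l\|\}},\qquad l\in[L].$$

**Marginals.** Let $|S|\le c_0L$, and let $p_\lambda$ be the density of $\mathcal N(0,P_{SS}+\lambda I)$. In an eigenbasis of $P_{SS}$, it is a product of one-dimensional Gaussian densities with variances $\beta_i+\lambda$, where $\beta_i\ge1/8$.

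A Gaussian density with complex variance $w$, $\operatorname{Re}w>0$, has $L^1$ norm $(|w|/\operatorname{Re}w)^{1/2}$. So $p_\lambda$ extends analytically to $|\lambda|\le1/16$, with $\|p_\lambda\|_{L^1}\le2^L$ there. By Cauchy's formula, its $j$-th Taylor coefficient has $L^1$ norm at most $2^L16^j$. On $[0,1/32]$, the Taylor remainder after degree $d$ therefore has norm at most $2^{L-d}$.

Since the moments match, the two laws of a column restricted to $S$ differ by at most $2^{L+1-d}$ in $L^1$. The two joint laws of the rows in $S$ thus differ by at most $L2^{L+1-d}\le10^{-L}$. Applying a map to each row cannot increase this distance.

**Information gain for $b=1$.** Dropping the identity matrix from the determinant gives
$$2\mathbb I\ge\log\det(s_0YY^\top/L)-\sum_l\log\max\{1,\|y_l\|^2\}.$$
The last sum has expectation at most $2L$, because $\mathbb E\|y_l\|^2\le2$.

Given $\lambda_a$ and the other columns, $\det Y$ is a centered Gaussian whose variance increases with $\lambda_a\ge\lambda_*$. So replacing each $\lambda_a$ by $\lambda_*$ cannot increase $\mathbb E\log|\det Y|$. After these replacements, $Y=(P+\lambda_*I)^{1/2}G$ with $G$ a standard Gaussian matrix, and
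$$\mathbb E\log\det(GG^\top)=\sum_{j=1}^L\mathbb E\log\chi_j^2\ge\sum_{j=1}^L(\log j-2)\ge L\log L-3L .$$
As $\det(P+\lambda_*I)\ge\lambda_*^{3L/4}$, we obtain
$$2\,\mathbb E\,\mathbb I\ge\tfrac L4\log s_0+\tfrac{3L}4\log\Lambda-5L .$$

**Information gain for $b=0$.** Shrinking vectors reduces the information gain, so $2\mathbb I\le\log\det(I+s_0YY^\top/L)$. Apply Fischer's inequality with respect to $\operatorname{range}P\oplus\ker P$.

By Jensen's inequality, the first block contributes at most $\frac L4\log(3s_0)$ in expectation. By Hadamard's inequality for $I+s_0Y^\top(I-P)Y/L$, the second contributes at most $\sum_a\log(1+s_0\|(I-P)Y_a\|^2/L)$. By Jensen's inequality given $n_a$, this sum has expectation at most
$$L\,\mathbb E_{n\sim\rho_0}\log(1+\Lambda n)\le L\big(\tfrac12\log(2\Lambda)+M_0\big).$$
Therefore
$$2\,\mathbb E\,\mathbb I\le\tfrac L4\log s_0+\tfrac L2\log\Lambda+(M_0+1)L .$$

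With $\log\Lambda=4(M_0+8)$, the two expectations of $\mathbb I$ differ by at least $L$. Finally, round each $v_l$ to a sufficiently fine finite net $\mathcal V$ of the ball of radius $\sqrt{s_0/s}$, chosen to avoid $0$. Rounding preserves (a), and uniform continuity of $\mathbb I$ gives (b). ∎

## F. Proof of Theorem 2

The hypothesis $1\le\omega\le cq$ lets us assume that $q$ exceeds any given absolute constant. Let $M$ and $L_0$ be large absolute constants, fixed in Step 1.

Let $L$ be the largest multiple of $4$ not exceeding $\min\{r,\ q/(12M),\ \sqrt{s/C_1}\}$.

- If $L\ge L_0$, take $\mathcal V,\pi_0,\pi_1$ from Proposition 3, and put $k=\lceil c_0L/2\rceil$, $s_0=C_1L^2$, and $\tau=10^{-L}$.
- Otherwise, put $L=k=s_0=1$ and $\tau=0$. Let $\mathcal V=\{\sigma_n,\sigma_n/10\}\subset\mathbb R$, and let $\pi_1$ and $\pi_0$ be the point masses at $\sigma_n$ and $\sigma_n/10$.

In both cases, $s\|v\|^2\le s_0\le s$ on $\mathcal V$, the marginals on at most $2k-2$ slots are within $\tau$, and the expected information gains differ by at least $L/3$. Also, $L=\Omega(\min\{r,\sqrt s\})$. Set
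$$d\triangleq\Big\lfloor\sqrt{\frac q{12Mk}}\Big\rfloor\ge1,\qquad\theta\triangleq\frac1{2Md},\qquad R\triangleq\Big\lfloor\min\Big\{\frac rL,\frac q{8ML}\Big\}\Big\rfloor\ge1 .$$
Then $kd=\Omega(\sqrt{qL})$, so $\omega\le kd$ when $c$ is small. We record that
$$\frac{3\omega}q\le\frac\theta2,\qquad \theta q\ge\frac{\sqrt q}{2M},\qquad R(L+M)\le\frac q4,\qquad RL\ge\frac r{16M}. \tag{1}$$

**Step 1: matching $kd$ moments exactly.** Describe a multiset of elements of $\mathcal V$ by its count vector $\mathbf n$, and write $\mathbb I(\mathbf n)$ for its information gain. With one variable $z_v$ for each $v\in\mathcal V$, the counts under $\pi_b$ have generating polynomial $\hat\pi_b\triangleq\mathbb E_{\pi_b}\prod_lz_{v_l}$.

Substitute $z=1+u(z)-h(z)$ from Lemma 1 in each factor. Then $\hat\pi_1-\hat\pi_0$ is the sum, over the $3^L$ pairs of disjoint sets $J,J'\subseteq[L]$, of
$$\sum_{\mathbf v\in\mathcal V^L}(\pi_1-\pi_0)(\mathbf v)\prod_{l\in J}u(z_{v_l})\prod_{l\in J'}\big(-h(z_{v_l})\big).$$
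Let $\psi$ be the sum of the terms with $|J|\ge k$. (Correcting a product of dual polynomials at the price of part of its degree is an idea of Sherstov (2012).) Then $\psi$ vanishes to order greater than $kd$ at $\mathbf 1$.

A discarded term with $|J'|\ge k$ has norm at most $2\cdot3^L(C_0/M)^k$. Any other discarded term involves at most $2k-2$ slots, so its norm is at most $3^L\tau$. Hence $\psi=\hat\pi_1-\hat\pi_0+\xi$, where
$$\|\xi\|\le9^L\big(2(C_0/M)^k+\tau\big).$$

Choose $M\ge\max\{4,2C_0\}$ with $(C_0/M)^{c_0/2}\le1/10$ and $18C_0\log(1+M)/M\le1/6$. Then choose $L_0$ so that $3\cdot0.9^L\log(1+C_1L^2M)\le1/6$ for all $L\ge L_0$. In both cases,
$$\|\xi\|\log(1+s_0M)\le1/6,\qquad\text{and in particular }\|\xi\|\le1. \tag{2}$$

The positive and negative parts $\xi_\pm$ of the coefficient array of $\xi$ have the same mass $m\le1$. Identifying polynomials with their coefficient arrays, define probability distributions on count vectors by
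$$\nu_1\triangleq\frac{\hat\pi_1+\xi_+}{1+m},\qquad\nu_0\triangleq\frac{\hat\pi_0+\xi_-}{1+m}.$$
Their difference is $\psi/(1+m)$, so their moments agree up to degree $kd$.

The vectors lie in $\mathbb R^L$, so
$$0\le\mathbb I(\mathbf n)\le\tfrac L2\log(1+s_0|\mathbf n|)\le L\log(1+s_0M)\,(1+|\mathbf n|/M).$$
Together with (2), this gives
$$\mathbb E_{\nu_1}\mathbb I-\mathbb E_{\nu_0}\mathbb I\ge\frac{L/3-L/6}{1+m}\ge\frac L{12}. \tag{3}$$
Using $e^y\le1+ye^y$, we also have
$$\mathbb E_{\nu_b}e^{\theta|\mathbf n|}\le e^{\theta L}+\theta M\|\xi\|\le e^{\theta(L+M)}. \tag{4}$$

**Step 2: symmetrization.** Let $\mathcal D\subset\mathbb R^r$ consist of $0$ and $R$ copies of $\mathcal V$ in mutually orthogonal subspaces. The information gain is additive over the copies. From now on, $\mathbf n$ counts all nonzero elements of $\mathcal D$. With $H\triangleq\frac q2\log(1+s_0)$, Hadamard's inequality gives $\mathbb I(\mathbf n)\le H|\mathbf n|/q$.

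Take a surrogate of arity $\omega$ and error $\mathcal E$. Since $H\ge r/3$, we may assume $\mathcal E\le H$. For $|\mathbf n|\le q$, let $p(\mathbf n)$ be the average of the surrogate over all batches with counts $\mathbf n$ and $q-|\mathbf n|$ zeros.

The probability that $j$ given slots hold given inputs is a constant times a product of falling factorials of these counts, of total degree $j$. So $p$ is a polynomial of degree at most $\omega$. For $|\mathbf n|\le q$, it satisfies $|p-\mathbb I|\le\mathcal E$ and $|p|\le2H$.

**Step 3: growth beyond $q$ inputs.** Let $|\mathbf n|=t>q$. Let $\bar p(j)$ be the mean of $p$ on a uniformly random sub-multiset of size $j$, sampled without replacement. By the same falling-factorial formula, $\bar p$ is a polynomial of degree at most $\omega$. It satisfies $\bar p(t)=p(\mathbf n)$ and $|\bar p(j)|\le2H$ for $j=0,\dots,q$.

Lagrange interpolation at $0,\Delta,\dots,\omega\Delta$, with $\Delta=\lfloor q/\omega\rfloor\ge q/(2\omega)$, yields
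$$|p(\mathbf n)|\le2H\frac{(2t/\Delta)^\omega}{\omega!}\le2H(4et/q)^\omega\le2He^{3\omega t/q}.$$
By (1), $|p(\mathbf n)-\mathbb I(\mathbf n)|\le3He^{\theta|\mathbf n|/2}$ whenever $|\mathbf n|>q$.

**Step 4: conclusion.** Draw the counts of the $R$ copies independently from $\nu_b$. By (4) and (1),
$$\mathbb E\big[e^{\theta|\mathbf n|/2}\,\mathbf 1\{|\mathbf n|>q\}\big]\le e^{-\theta q/2}\,\mathbb Ee^{\theta|\mathbf n|}\le e^{-\theta q/4}.$$
So $|\mathbb Ep-\mathbb E\,\mathbb I|\le\mathcal E+3He^{-\theta q/4}$ for each $b$. The value of $\mathbb Ep$ does not depend on $b$, because $\omega\le kd$. Hence (3) and (1) give
$$\frac r{192M}\le\frac{RL}{12}\le2\mathcal E+6He^{-\sqrt q/(8M)} .$$
Since $s_0\le C_1q^2$, we have $H=O(q\log q)$. The last term is therefore at most $1/(384M)$ for large $q$, and $\mathcal E\ge r/(768M)$. ∎

## G. Proof of Theorem 3

Choose inputs $x,x'$ with a nonsingular covariance matrix. Let $a,b$ be the diagonal entries and $\kappa$ the determinant of $s$ times this matrix, so that $0<\kappa\le ab$. A batch with $j$ copies of $x$ and $q-j$ copies of $x'$ has information gain $\frac12\log(1+bq)+\varphi(j)$, where
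$$\varphi(j)\triangleq\frac12\log\frac{1+aj+b(q-j)+\kappa j(q-j)}{1+bq}.$$
We have $\varphi(0)=0$ and $\varphi(1)\to\beta\triangleq\frac12\log(1+\kappa/b)>0$ as $q\to\infty$. For $j\le q/2$,
$$|\varphi(j)|\le\tfrac12\log(2+aj)\le(1+j/M)\log(2+aM).$$
Fix $M\ge\max\{4,2C_0\}$ with $C_0\log(2+aM)/M\le\beta/4$. For large $q$ and any $d$ with $2Md^2\le q/2$, Lemma 1 gives $\sum_ju_j\varphi(j)\ge\beta/2$ and $\sum_j|u_j|\le3$.

Suppose that some set $J$ of $2Md^2\le q/2$ slots meets every scope in at most $d$ slots. Average the surrogate over all placements of $j$ copies of $x$ inside $J$, with $x'$ everywhere else. The result is a polynomial in $j$ of degree at most $d$, which the coefficients of $u$ annihilate. So the error is at least $\beta/6$.

It remains to find such a set when $\omega\min\{\omega,\log(2N)\}<c'q$. Take $d\triangleq\min\{\omega,\lceil\log_2(2N)\rceil\}$. Then $d^2\le\omega d\le3c'q$, so $2Md^2\le q/2$ for small $c'$. If $d=\omega$, any $J$ of the right size works. Otherwise, choose $J$ uniformly at random. A given scope meets it in at least $d$ slots with probability at most
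$$\binom\omega d\Big(\frac{2Md^2}q\Big)^d\le\Big(\frac{2eM\omega d}q\Big)^d\le2^{-d}\le\frac1{2N},$$
again for small $c'$. A union bound gives a suitable $J$. Taking also $c'\le\beta/6$ completes the proof. ∎
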